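# Variety-Seeking Jump Games Always Have Constant-Factor Approximate Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

In a variety-seeking jump game, $n$ agents of $k$ types occupy nodes of a graph, and the utility of an agent is the number of other types among its neighbors. Whether an equilibrium always exists is open. We ask how unstable these games can be, by considering agents who jump only if this multiplies their utility by more than $\alpha$. The resulting dynamics converges in all games with $k$ types if and only if $\alpha\ge k-1$. Nevertheless, every game has a $400$-approximate equilibrium, whatever the graph, the type sizes and the number of empty nodes, and one can be computed in expected polynomial time. Some such assignment also achieves a constant fraction of the optimal social welfare. For the number of colorful edges, in contrast, the price of stability of exact equilibria is $\Theta(n)$ among games that have one, already with three types. It remains $\Omega(n^{1-\varepsilon})$ for any fixed $\alpha$ and $\varepsilon>0$, with a number of types depending only on $\alpha$ and $\varepsilon$.

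## 1 Introduction

In the segregation model of Schelling [1971], agents of different types live on the nodes of a graph and relocate when they are dissatisfied with their neighbors. Strategic versions of the model replace random relocation by utility maximization, and ask for assignments that nobody wants to leave. Most of them assume that agents prefer their own type.

Narayanan, Opatrny, Tummala and Voudouris [2025] studied jump games in which agents seek *variety*: an agent counts the types other than its own in its neighborhood, and may jump to any empty node. They proved that equilibria exist in several special cases and conjectured that they always do. They also found an improving response cycle in which every jump raises a utility from $1$ to $2$.

What makes such cycles possible is that variety is not mutual. An agent may supply its type to many neighbors and receive only one type in return, because those neighbors are all alike. When it leaves, they all lose. This suggests a quantitative question: *how much instability can this lack of mutuality cause?* Suppose that moving is costly, so that an agent jumps only if this multiplies its utility by more than $\alpha$. Must $\alpha$ grow with the number of types before the agents can settle?

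### 1.1 Our Contribution

The answer depends on who places the agents. If they move on their own, then $\alpha$ must be as large as it could conceivably be. For every $k\ge3$, there is an improving response cycle on a regular graph in which each jump raises a utility from $1$ to the maximum value $k-1$ (Theorem 3.1).

If the assignment can be chosen, then a constant suffices. Our main result is that **every game has a $400$-approximate equilibrium**, which a randomized algorithm finds in expected polynomial time (Theorem 3.4). The key step shows that one-sided variety can be made mutual at the cost of a constant factor, by keeping some agents of the less frequent types in place and shuffling the others. We then move the worst-off agents to the attractive empty nodes. Either these nodes run out, and the assignment is approximately stable, or there are so many of them that a shuffle creates a much better neighborhood.

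We next consider the quality of these assignments. Any assignment can be turned into a $400$-approximate equilibrium with a constant fraction of its social welfare (Theorem 4.1). No such guarantee is possible for colorful edges. Their price of stability is $\Theta(n)$ for exact equilibria with three types, and $\Omega(n^{1-\varepsilon})$ for any fixed approximation factor with a suitable constant number of types (Theorem 4.3).

We do not settle the conjecture on exact equilibria, and we have not optimized the constants.

### 1.2 Related Work

The closest work is that of Narayanan et al. [2025]. They showed that the game is potential when there are two types, when there is one empty node, when the maximum degree is $2$, and when the graph is $3$-regular with two empty nodes. They also constructed equilibria on trees, on two-row cylinders and, under size assumptions, on tori. Their argument for two types yields a $(k-1)$-approximate equilibrium in every game, which to our knowledge was the best general guarantee. For the price of stability they proved a lower bound approaching $3/2$ for both objectives and left tight bounds open. Theorem 4.3 closes this gap for colorful edges. Li et al. [2025] considered the same utility in swap games, which are always potential. Böhm et al. [2026] use the number of distinct labels as a diversity index in a housing allocation model.

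For similarity-seeking agents, Chauhan et al. [2018] and Echzell et al. [2019] analyzed the convergence of the dynamics, and Agarwal et al. [2021] showed that equilibria can fail to exist. When typed agents choose shared resources instead of nodes, Gadea Harder et al. [2023] computed $2$-approximate equilibria, and Alimi et al. [2026] obtained exact ones through a potential function. Theorem 3.1 rules out a potential function for our game, even for approximate improvements.

Our proofs use several standard ideas. We adapt the cores of Seidman [1983] to count types instead of neighbors, and we use random sampling with alterations [Alon and Spencer, 2016]. Grouping players by the magnitude of their payoffs appears in the work of Caragiannis et al. [2015] on approximate equilibria in congestion games.

## 2 Preliminaries

A game consists of a set $N$ of $n$ agents, divided into $k\ge2$ nonempty types, and a connected graph $G=(V,E)$ with $|V|>n$. Agent $i$ has type $t(i)$. An *assignment* $\mathbf v$ places the agents on distinct nodes. The *type-count* $\tau_w$ of a node $w$ is the number of types present on the nodes adjacent to $w$.

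For $Z\subseteq N$, let $u_i(Z)$ be the number of types other than $t(i)$ among the neighbors of $i$ that belong to $Z$. The *utility* of $i$ is $u_i=u_i(N)$. The assignment will be clear from the context. An agent who jumps to an empty node $w$ obtains utility $\tau_w$ or $\tau_w-1$, with $\tau_w$ evaluated before the jump. We write $x^+=\max\{x,0\}$.

For $\alpha\ge1$, a jump is *$\alpha$-improving* if the new utility of the jumping agent exceeds $\alpha$ times its old utility. An assignment with no such jump is an $\alpha$-approximate equilibrium, or *$\alpha$-equilibrium*. Exact equilibria are the case $\alpha=1$. In any $\alpha$-equilibrium, an agent with utility $0$ cannot improve at all.

The *social welfare* is $\mathrm{SW}=\sum_i u_i$, and $\mathrm{CE}$ is the number of *colorful edges*, those joining agents of different types. For either objective, the *price of stability of $\alpha$-equilibria* is the ratio of its maximum over all assignments to its maximum over $\alpha$-equilibria, in the worst case over games that have an $\alpha$-equilibrium.

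A set $Z$ of agents is *$L$-supported* if $u_i(Z)\ge L$ for all $i\in Z$. This property is preserved under unions and is unaffected by moving agents outside $Z$. The largest $L$-supported set is the *$L$-core*. It is computed by repeatedly discarding any agent who sees fewer than $L$ other types among the agents not yet discarded. The *level* $\lambda(i)$ is the largest $L\in\{0,1,2,4,8,\dots\}$ such that $i$ is in the $L$-core. Thus $\lambda(i)\le u_i\le k-1$. Both endpoints of a colorful edge have positive utility, so $\lambda(i)=0$ exactly when $u_i=0$.

## 3 Existence of Approximate Equilibria

We begin with the negative result. It extends the utility pattern of the cycle of Narayanan et al. [2025] to any number of types.

**Theorem 3.1.** *Let $k\ge2$ and $\alpha\ge1$. Every sequence of $\alpha$-improving jumps is finite in every game with $k$ types if and only if $\alpha\ge k-1$. For $\alpha<k-1$, there is a cycle even on a regular graph with types of equal size.*

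*Proof.* If $\alpha\ge k-1$, only agents with utility $0$ have $\alpha$-improving jumps. All neighbors of such an agent have its own type, so its departure harms nobody. Hence every jump increases the social welfare.

Now let $\alpha<k-1$, so that $k\ge3$. The nodes are the triples $(r,a,b)$ with $r\in\mathbb Z_4$ and distinct $a,b\in[k]$. We call $r$ the *layer*. Join $(r,a,b)$ to $(r+1,b,c)$ for every $c\ne b$. The graph is $2(k-1)$-regular. It is connected because the Kautz digraph $(a,b)\to(b,c)$ is strongly connected and has cycles of lengths $2$ and $3$.

Fill layers $0$ and $1$, placing an agent of type $a$ on each node $(r,a,b)$. The agent at $(0,a,b)$ sees only type $b$. At $(2,a,b)$ it would be adjacent to all nodes $(1,z,a)$ with $z\ne a$, and would have utility $k-1$. So the agents of layer $0$ can jump to layer $2$ one by one, each going from utility $1$ to $k-1$. In the same way, layer $1$ then moves to layer $3$, layer $2$ to layer $0$, and layer $3$ to layer $1$. This restores the initial assignment. ∎

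Our positive result rests on the next lemma, which turns one-sided variety into a supported set. A *list* of an agent $i$ is a set of neighbors of $i$ whose types are pairwise distinct and different from $t(i)$.

**Lemma 3.2.** *Fix an assignment, an integer $L\ge1$, and sets $W\subseteq Q\subseteq N$ of sizes $p$ and $q$. Suppose each $i\in W$ has a list $A_i\subseteq Q$ of size at most $K$, and let $S=\sum_{i\in W}|A_i|$. There is a randomized polynomial-time procedure that permutes the agents of $Q$ among their nodes and returns a set $Z\subseteq Q$ and a number $R\in[0,S]$ such that, in the new assignment,*

1. *$Z$ is $L$-supported;*
2. *$K|Z|\ge R$ and $\sum_{i\in Z}u_i(Z)\ge R/2$;*
3. *$\mathbb E[R]\ge (S-30Lp-6Lq)/8$.*

*Proof.* If $Q$ contains at most $8L$ types, then $S\le8Lp$, and we return $Z=\emptyset$ and $R=0$. Otherwise, call the $8L$ most frequent types of $Q$ *big* and its other types *small*, breaking ties arbitrarily. Let $s$ be the number of agents in $Q$ of the least frequent big type. Let $b\ge1$ be the number of agents in $Q$ of small types.

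**The shuffle.** Choose a uniformly random set $H$ of $\lceil b/2\rceil$ agents among these $b$. They are the *hubs*, and they stay in place. Let $Y$ be the set of nodes occupied by $W\setminus H$, so $|Y|\le p$. Let $U\subseteq Q$ consist of the remaining agents of small types and $s$ agents of each big type. Every type has at most $s$ agents in $U$, and
$$|U|\ge\max\{8Ls,|H|\},\qquad |H|\le q/2 .$$

Pad $U$ and $Y$ with dummy elements to the common size $\nu=\max\{|U|,|Y|\}$, and take a uniformly random bijection between them. A node of $Y$ that is matched to an agent of $U$ receives that agent and is called *marked*. All other agents of $Q\setminus H$ fill the remaining nodes of $Q\setminus H$ arbitrarily.

Put $\pi=|U|/\nu$. Given $H$, each node of $Y$ is marked with probability $\pi$, and exactly $\pi|Y|$ nodes are marked. Moreover,
$$\frac{|H|}{\pi}\le\max\{|H|,|Y|\}\le\max\{q/2,\,p\}\le\frac{p+q}{2}.\tag{1}$$

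*Link* a hub $h$ to a node $y\in Y$ if $h$ is in the list of the original occupant of $y$. Let $M_h$ be the number of links of $h$, and let $M=\sum_hM_h$. At least $S-8Lp$ list entries have small types. Such an entry $h\in A_i$ gives a link when $h\in H$ and $i\notin H$. This has probability at least $1/2$ if the type of $i$ is big, and $\lceil b/2\rceil\lfloor b/2\rfloor/(b(b-1))\ge1/4$ otherwise. Hence
$$\mathbb E[M]\ge(S-8Lp)/4.\tag{2}$$

**The supported set.** Apply the following rules for as long as possible:

- delete a node of $Y$ that is linked to at most $L$ undeleted hubs;
- delete a hub if the undeleted marked nodes linked to it hold at most $L$ types.

Let $Z$ consist of the surviving hubs and the new occupants of the surviving nodes. Let $R$ be the number of links with both ends surviving.

Every agent in $Z$ sees at least $L+1$ types in $Z$, of which at most one is its own. This proves part 1. A surviving node has $d$ surviving links for some $2\le d\le K$, and its occupant $i$ satisfies $u_i(Z)\ge d-1\ge d/2$. This proves part 2.

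**Counting the surviving links.** Condition on $H$. Let $x_{h,c}$ be the number of marked nodes linked to $h$ that hold type $c$, and let $x_h=\sum_cx_{h,c}$. These variables are hypergeometric, so their variances are at most their means. The means satisfy
$$\mu_h:=\mathbb E[x_h]=\pi M_h,\qquad \mu_{h,c}:=\mathbb E[x_{h,c}]\le \frac{sM_h}{\nu}\le\frac{\mu_h}{8L}.$$
Let $r_h$ be $x_h$ minus the sum of the $L$ largest values $x_{h,c}$, and put $\delta_h=(\mu_h-r_h)^+$.

Let $B$ be the set of deleted hubs. Before $h\in B$ is deleted, at least $r_h$ marked nodes linked to it must be deleted. Each node is linked to at most $L$ undeleted hubs at the time of its deletion. Therefore $\sum_{h\in B}r_h\le L\pi|Y|$, and
$$\sum_{h\in B}M_h\le\frac1\pi\sum_{h\in B}(r_h+\delta_h)\le Lp+\frac1\pi\sum_{h\in H}\delta_h .$$
At most $Lp$ further links join a surviving hub to a deleted node. Thus
$$R\ge M-2Lp-\frac1\pi\sum_{h\in H}\delta_h.\tag{3}$$

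Any $L$ of the means $\mu_{h,c}$ sum to at most $\mu_h/8$. By the Cauchy–Schwarz inequality,
$$\delta_h\le(\mu_h-x_h)^++\frac{\mu_h}{8}+\Big(L\sum_c(x_{h,c}-\mu_{h,c})^2\Big)^{1/2}.$$
The first term has expectation $\frac12\mathbb E|x_h-\mu_h|\le\frac12\sqrt{\mu_h}$, and the last has expectation at most $\sqrt{L\mu_h}$. By the AM–GM inequality,
$$\mathbb E[\delta_h\mid H]\le\frac{\mu_h}{8}+\frac32\sqrt{L\mu_h}\le\frac{\mu_h}{2}+\frac{3L}{2}.$$
With (1) and (3), this gives $\mathbb E[R\mid H]\ge M/2-2Lp-\frac34L(p+q)$. Taking expectations and using (2) proves part 3. ∎

We now describe one *round* of the algorithm.

**Lemma 3.3.** *Given an assignment, let $\ell$ be the minimum level, let $Q$ be the set of agents of level $\ell$, and let $q=|Q|$. In expected polynomial time, moving only agents of $Q$, we can reach one of the following outcomes.*

- ***Stability:*** *the assignment is a $400$-equilibrium with social welfare at least $\ell n/2$.*
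- ***Promotion:*** *if $\ell\ge1$, at least $q/1000$ agents of $Q$ have level at least $2\ell$; if $\ell=0$, some agent of $Q$ has positive level.*

*No agent outside $Q$ has its level decreased.*

*Proof.* Let $P=N\setminus Q$. The cores that certify the levels of the agents in $P$ are contained in $P$, which proves the last claim. For $\ell\ge1$, put
$$L=2\ell,\qquad K=100L,$$
and note that $P$ is $L$-supported. Consequently, any agent $i$ with $u_i(P)\ge L$ has level at least $L$.

**Case 1: $\ell=0$.** The agents of $Q$ are those with utility $0$. If one of them can improve, it jumps, and we have promotion. Otherwise, fix $i\in Q$. No empty node is adjacent to a type other than $t(i)$, so no jump gives any agent utility more than $1$. The assignment is therefore an exact equilibrium.

**Case 2: $\ell=1$.** Here $L=2$ and $K=200$. Let
$$\Gamma=\sum_{i\in Q}\min\{u_i,K\},$$
which is initially at least $q$. While some jump by an agent of $Q$ increases $\Gamma$, perform it. This ends after at most $Kq$ jumps.

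Suppose that every empty node now has type-count at most $K$. An agent with utility $0$ belongs to $Q$ and cannot improve, since its jump would increase $\Gamma$. Any other agent can improve by a factor of at most $K$. Since $\mathrm{SW}\ge\Gamma+|P|\ge n$, we have stability.

Otherwise, some empty node $w$ has $\tau_w>K$, and so offers utility at least $K$ to everyone. For $i\in Q$, let $e_i$ count the agents $j\in Q$ such that $u_j\le K$, $t(j)\ne t(i)$, and $i$ is the only neighbor of $j$ of type $t(i)$. Each such $j$ is counted at most $u_j$ times, so $\sum_{i\in Q}e_i\le\Gamma$. Moving $i$ to $w$ changes $\Gamma$ by at least $K-\min\{u_i,K\}-e_i$, and this cannot be positive. Summing over $Q$ gives $\Gamma\ge Kq/2=100q$.

If at least $q/1000$ agents of $Q$ have $u_i(P)\ge2$, we have promotion. If not, give each $i\in Q$ a list inside $Q$ of size $\min\{u_i(Q),K\}$. The total size is
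$$S\ge\Gamma-q-Kq/1000\ge98q .$$
Lemma 3.2 with $W=Q$ gives a $2$-supported set $Z$ with
$$\mathbb E|Z|\ge\frac{98q-72q}{8\cdot200}>\frac q{100}.$$
Since $|Z|\le q$, we have $|Z|\ge q/1000$ with probability at least $1/100-1/1000$. We repeat the shuffle from the same assignment until this happens.

**Case 3: $\ell\ge2$.** Call a node *rich* if it is empty and has type-count greater than $K$. We send random agents to rich nodes, while protecting the agents who rely on them.

Give each agent of $Q$ a list of $\ell$ neighbors, which may belong to $P$ or to $Q$. More lists will be created later, and none is ever discarded. A member of a list is *lost* from that list if it jumps after the list was created. An agent is *pinned* if it is an unlost member of a list with exactly $\ell/2$ unlost members.

The agents of $Q$ take one turn each, in a fixed order. Before each turn, we *stop* if there is no rich node. On its turn, an agent tosses an independent coin that shows heads with probability $1/4$. If it gets heads and is not pinned, it jumps to a rich node and receives a new list of $K$ of its new neighbors.

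Every list always keeps at least $\ell/2$ unlost members. So each agent of $Q$ always has utility at least $\ell/2$, as certified by its latest list, and each agent of $P$ has utility at least $L$. If we stop, no jump gives more than $K=400\cdot\ell/2$, and we have stability.

Whether or not we stop, define the following. Let $W$ be the set of agents who jumped, and for $i\in W$ let $a_i$ be the final number of unlost members of its new list. Let $W_1$ consist of those $i\in W$ whose new list has at least $L$ members of $P$. These agents have level at least $L$. For each $i\in W\setminus W_1$, the unlost members that belong to $Q$ form a list of size at least $a_i-L$.

Apply Lemma 3.2 to these lists, on a copy of the assignment, to obtain $Z$ and $R$. In one of the two assignments, at least $J=\max\{|W_1|,|Z|\}$ agents of $Q$ have level at least $2\ell$. The attempt *succeeds* if we stopped or if $J\ge q/1000$. Otherwise, we restore the assignment from the start of the round and try again.

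It remains to show that an attempt succeeds with constant probability. For this we may assume that we stop with probability at most $1/100$.

*Many agents jump.* Whether a turn takes place depends only on earlier coins, so the expected number of heads is at least $0.99q/4$. If an agent gets heads but is pinned, charge it to a list that pins it.

Consider a list of size $m\ge\ell$. It can be charged only after $m-\ell/2\ge m/2$ of its members are lost. Its lost members and the members charged to it are distinct agents, all of whom got heads after it was created. So, conditionally on the history up to its creation, its expected number of charges is at most
$$g(m)=\mathbb E\big[(\mathrm{Bin}(m,1/4)-m/2)^+\big].$$
Direct calculation gives $g(2)=1/16$, $g(4)=7/128$ and $g(8)=2092/4^8$. Since $x^+\le3^{x-1}$ for every integer $x$, for even $m$ we also have
$$g(m)\le 3^{-m/2-1}(3/2)^m=\tfrac13(3/4)^{m/2}.$$
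As $\ell\ge2$ is a power of two, it follows that $g(\ell)\le1/16$ and $g(K)\le1/100$. There are $q$ initial lists and at most $q$ new ones. Hence
$$\mathbb E|W|\ge\Big(\frac{0.99}{4}-\frac1{16}-\frac1{100}\Big)q>\frac q6.\tag{4}$$

*Many agents are promoted.* A member of a new list is lost only if its coin is tossed after the list was created and shows heads. Thus
$$\mathbb E\sum_{i\in W}a_i\ge\tfrac34K\,\mathbb E|W|=75L\,\mathbb E|W|.$$
We have $9KJ\ge K|W_1|+8R$ and $K|W_1|\ge\sum_{i\in W_1}a_i$. Lemma 3.2 and (4) now give
$$9K\,\mathbb E[J]\ \ge\ \mathbb E\sum_{i\in W}a_i-31L\,\mathbb E|W|-6Lq\ \ge\ 44L\,\mathbb E|W|-6Lq\ \ge\ \tfrac43Lq .$$
So $\mathbb E[J]\ge q/675$. Since $J\le q$, we have $J\ge q/1000$ with probability at least $1/675-1/1000$. ∎

**Theorem 3.4.** *Every variety-seeking jump game has a $400$-equilibrium, and a randomized algorithm computes one in expected polynomial time.*

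*Proof.* Start from any assignment, and perform rounds until the outcome is stability. Consider
$$\Phi=\sum_{i\in N}\lambda(i)^{10}.$$
In a round, the contribution of $N\setminus Q$ does not decrease. A promotion with $\ell=0$ therefore increases $\Phi$. A promotion with $\ell\ge1$ changes the contribution of $Q$ from $q\ell^{10}$ to at least $\frac{q}{1000}(2\ell)^{10}>q\ell^{10}$, so it increases $\Phi$ as well. Since $\Phi$ is an integer between $0$ and $nk^{10}$, there are at most $nk^{10}$ promotions. ∎

## 4 Quality of Equilibria

We now ask how much diversity must be given up for stability. The two objectives behave very differently.

### 4.1 Price of Stability: Social Welfare

A round never moves agents above the minimum level. We can therefore protect the welfare of an assignment by first concentrating a constant fraction of it in a supported set.

**Theorem 4.1.** *There is an absolute constant $c$ such that, given any game and any assignment $\mathbf v$, a $400$-equilibrium with social welfare at least $\mathrm{SW}(\mathbf v)/c$ can be computed in expected polynomial time. In particular, the price of stability of $400$-equilibria for the social welfare is $O(1)$.*

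*Proof.* Let $S=\mathrm{SW}(\mathbf v)$. We first find a power of two $L_0\ge S/(144n)$ and an assignment with an $L_0$-supported set $Z$ such that $\sum_{i\in Z}u_i(Z)\ge S/64$.

If $S<72n$, keep $\mathbf v$, set $L_0=1$, and let $Z$ be the set of agents with positive utility. Otherwise, let $L_0$ be the largest power of two with $72L_0n\le S$. Apply Lemma 3.2 with $W=Q=N$, $L=L_0$, and lists of sizes $u_i$. Then
$$\mathbb E[R]\ge(S-36L_0n)/8\ge S/16 .$$
Since $R\le S$, we have $R\ge S/32$ with probability at least $1/32$. Repeating the shuffle from $\mathbf v$ until this happens gives the required set.

Now run the algorithm of Theorem 3.4 from this assignment. If every round has $\ell<L_0$, no agent of $Z$ ever moves, and the final welfare is at least $S/64$.

Otherwise, consider the last round with $\ell\ge L_0$. If its outcome is stability, the final welfare is at least $L_0n/2$. If it is promotion, at least $(n-q)+q/1000\ge n/1000$ agents then have level at least $2L_0$. All later rounds have $\ell<L_0$, so they do not lower these levels. In both cases the final welfare is at least $L_0n/500\ge S/72000$. ∎

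### 4.2 Price of Stability: Colorful Edges

For the lower bounds, we place a dense graph inside a locally sparse one in which every agent can always reach the maximum utility. The agents must then stay next to a few agents of rare types, which keeps them from exploiting the dense part.

**Lemma 4.2.** *Let $n\ge k\ge3$, and let $F$ be a graph on $n$ nodes. There is a connected graph $G\supseteq F$ on more than $n$ nodes with the following properties, where edges outside $F$ are called* new:

1. *any $k-1$ nodes have at least $n$ common neighbors;*
2. *any $n$ nodes span at most $kn$ new edges;*
3. *every node has at most $k$ new edges to nodes of $F$.*

*Every game on $G$ with $n$ agents and $k$ types has an exact equilibrium. In each of its $\alpha$-equilibria, all utilities are at least $(k-1)/\alpha$.*

*Proof.* Add nodes to $F$ until there are $m$, and add each possible edge independently with probability $\rho=m^{-1/k}$. Let $m\to\infty$ with $n$ and $k$ fixed.

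Through the random edges, a given set of $k-1$ nodes has a binomial number of common neighbors, with mean $(1-o(1))m^{1/k}$. By the Chernoff and union bounds, property 1 fails with probability at most $m^{k-1}e^{-\Omega(m^{1/k})}$. Properties 2 and 3 fail with probabilities $O(m^n\rho^{kn+1})$ and $O(m\rho^{k+1})$. All three bounds tend to $0$, so a suitable $G$ exists. Property 1 implies that it is connected.

Using property 1, greedily place one agent of each type so that they form a clique. Place each remaining agent on an empty common neighbor of the $k-1$ clique agents of the other types. Everyone has utility $k-1$, so this is an equilibrium.

Finally, take any assignment and any agent, and choose one agent of each other type. These $k-1$ agents have at least $n$ common neighboring nodes, one of which must be empty. So every agent can always obtain utility $k-1$. ∎

**Theorem 4.3.** *For the number of colorful edges, the following hold.*

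*(a) Among games that have an exact equilibrium, the price of stability is $\Theta(n)$. The lower bound holds with three types, and for $\alpha$-equilibria with any $\alpha<2$.*

*(b) For every fixed $\alpha\ge1$ and $\varepsilon>0$, there is a $k$ such that the price of stability of $\alpha$-equilibria in games with $k$ types is $\Omega(n^{1-\varepsilon})$.*

*Proof.* (a) Narayanan et al. [2025] showed that the optimal number of colorful edges is at most $2n$ times that of any equilibrium. This gives the upper bound.

For the lower bound, take $\lfloor n/2\rfloor$ red agents, $\lceil n/2\rceil-1$ blue agents and one green agent. Apply Lemma 4.2 with $k=3$ and $F=K_{\lfloor n/2\rfloor,\lceil n/2\rceil}$. Placing the red agents on one side of $F$ and the rest on the other side gives at least $\lfloor n^2/4\rfloor$ colorful edges.

In an $\alpha$-equilibrium with $\alpha<2$, all utilities equal $2$. Hence every red and blue agent is adjacent to the node $w$ of the green agent. If $w$ is outside $F$, at most three nodes of $F$ are occupied, by property 3. If $w$ is in $F$, at most four nodes on its side of $F$ are occupied. Either way, the occupied nodes span at most $4n$ edges of $F$. By property 2, $\mathrm{CE}\le7n$.

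(b) Choose an integer $j\ge2$ with $2/(j+1)\le\varepsilon$, and let $k=\lceil\alpha(j+1)\rceil+1$. For fixed $j$, there are $n$-node graphs with $\Omega(n^{2-2/(j+1)})$ edges and no subgraph $K_{j,j}$ [Erdős and Spencer, 1974]. Apply Lemma 4.2 to such a graph $F$.

Take $k-2$ *rare* agents, each of its own type, and split the other agents as evenly as possible into red and blue. No type has more than $n/2$ agents. So a uniformly random placement on $F$ makes each edge of $F$ colorful with probability at least $1/2$, and the optimum is $\Omega(n^{2-\varepsilon})$.

In an $\alpha$-equilibrium, all utilities are at least $j+1$, so each red or blue agent has at least $j$ rare neighbors. By property 3, at most $k^2$ nodes of $F$ are joined to a rare agent by a new edge. Since $F$ contains no $K_{j,j}$, at most $(j-1)\binom kj$ nodes are joined to $j$ rare agents by edges of $F$. The number of occupied nodes of $F$ is therefore bounded independently of $n$. By property 2, $\mathrm{CE}\le kn+O(1)$, and the bound follows. ∎

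## 5 Conclusion and Open Problems

Variety-seeking agents can cycle forever while gaining a factor of $k-1$ with every jump. Yet they can always be placed so that nobody gains more than a constant factor, with only a constant-factor loss in social welfare. The same stability requirement can destroy almost all colorful edges.

The main open problem is to determine the smallest $\alpha$ for which an $\alpha$-equilibrium always exists. Narayanan et al. [2025] conjecture that it is $1$, and we have shown that it is at most $400$. Our bound improves on $k-1$ only when there are many types, so a small constant such as $2$ would already be interesting. It is also open whether our algorithm can be derandomized, and whether the price of stability of exact equilibria for the social welfare is bounded by a constant.
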